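# Beyond Traps: Gradient Descent from a Designed, Hamiltonian-Independent Initialization Matches Efficient Ground State Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational quantum algorithms with a generic ansatz are widely believed to need either a good guess of the solution or exponentially many parameters. We show that they need neither if the distribution of initial parameters may be designed. Consider normalized $n$-qubit Hamiltonians built from a known polynomial-size list of Pauli strings, and any efficient algorithm that turns approximate coefficients into an $n$-qubit state preparation circuit. We construct a random initialization of a polynomial-depth checkerboard circuit from which plain gradient descent matches the energy of that algorithm, up to inverse polynomial error and in polynomial time. The initialization depends on the algorithm but not on the Hamiltonian. There are no ancillas, all gates are trained with one step size, the loss is the bare energy, and inverse polynomial noise is tolerated. In particular, a single initial distribution trains on all spin chains of fixed range and gap that have a unique ground state. With logarithmically many ancillas, we also prove that noisy gradient descent is exactly as powerful as efficient statistical query learning, for risks linear in the output state. The polynomials are large, and the results do not apply to the usual independent random initialization.

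## 1 Introduction

A variational quantum algorithm fixes a generic circuit, measures a loss, and follows its gradient. Much of the theory of these algorithms explains why this fails. Deep random circuits have vanishing gradients [2], and their landscapes contain poor approximate minima [3]. In the worst case, training is NP-hard [4, 5].

Anschuetz and Kiani [1] identified two further obstructions. First, noisy optimizers are statistical query (SQ) algorithms, and so inherit SQ lower bounds. Second, under local scrambling and independence assumptions, even shallow circuits have landscapes dominated by traps. In their experiments, gradient descent on a checkerboard circuit failed on simple gapped spin chains until the parameter count exceeded the Hilbert space dimension. They proposed symmetry, problem-informed ansatzes and good initial guesses as remedies.

These obstructions differ in kind. The first belongs to the problem and binds every algorithm that sees only noisy loss values. The second belongs to the ansatz and the optimizer, and it appears on problems that other methods solve efficiently. Does the second actually limit what gradient descent on a generic circuit can solve?

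Here, we show that at polynomial depth it does not, provided that the initial distribution may be designed. That distribution needs no information about the instance. We first prove a converse to the SQ reduction, for linear risks and with logarithmically many ancillas. We then remove the ancillas for the variational quantum eigensolver (VQE), when the list of Pauli strings is known. As a consequence, polynomial depth suffices for gapped chains with a unique ground state, including the benchmark Hamiltonians of [1].

## 2 Results

### 2.1 Preliminaries

A *checkerboard circuit* acts on $N$ qubits on a line. Its layers alternate between gates on the pairs $(1,2),(3,4),\dots$ and gates on $(2,3),(4,5),\dots$. Each gate has the form $\exp(-i\sum_P\theta_PP)$, with a separate parameter for each of the 15 non-identity two-qubit Paulis. We write $\theta\in\mathbb R^d$ for the vector of all parameters.

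Of the $N$ qubits, $n$ hold data. The others start in $|0\rangle$ and are discarded, so the circuit implements a channel $\Phi$ on $n$ qubits. A *linear risk* is a function
$$
\mathcal R(\Phi)=\mathbb E_{(\rho,H)\sim\mathcal D}\operatorname{Tr}[H\,\Phi(\rho)],\qquad \|H\|\le1,
$$
where $\mathcal D$ is unknown. VQE is the case of a fixed $H$ and $\rho=|0^n\rangle\langle0^n|$. As a function of $\theta$, a linear risk has first and second partial derivatives bounded by $2$ and $4$.

A *$\sigma$-noisy run* from $\theta^{\rm init}$ with step size $\eta$ is any sequence satisfying
$$
\|\theta^0-\theta^{\rm init}\|_\infty\le\sigma,\qquad
\theta^{t+1}=\theta^t-\eta\big(\nabla\mathcal R(\theta^t)+\zeta^t\big),\qquad\|\zeta^t\|_\infty\le\sigma .
$$
The errors may be adversarial, and they may be zero.

**Definition.** An *initializer* consists of an inverse polynomial $\sigma(n)$ and a randomized classical algorithm that, given only $n$, outputs a depth and a point $\theta^{\rm init}$ in time $\operatorname{poly}(n)$. Its output *reaches* $E$ if $\mathcal R(\theta^{\lceil1/\eta\rceil})\le E$ for every $\eta\in(0,\sigma]$ and every $\sigma$-noisy run.

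Taking $\eta=\sigma$ gives polynomially many steps, and polynomially many shots supply the required precision. The algorithms we compare against use Clifford+$T$ circuits. This is no restriction, by the Solovay–Kitaev theorem.

Table 1 lists previous guarantees for VQE. Sequential circuits have recently been argued to avoid poor minima, with checkerboard circuits as the contrasting case [9]. Variational circuits are also known to be universal when the objective is designed [10]. Here the objective is given.

| Result | Parameters | Starting point | Guarantee |
|---|---|---|---|
| [6] | polynomial in the (effective) Hilbert space dimension | random | convergence |
| [7] | at least $4^n-1$ for general $H$ | almost any | convergence, unless the iterates diverge |
| [8] | polynomial | in a suitable patch | non-vanishing loss variance |
| This work | polynomial | designed, independent of $H$ | matches a given efficient algorithm |

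*Table 1. Positive results on training the variational quantum eigensolver.*

The closest earlier work is classical. Abbe and Sandon [11] showed that an initialization can encode a learning algorithm, and Abbe et al. [12] characterized low-precision gradient descent by SQ learning (see also [13]). We take the idea of emulation from them. Their networks are built for the purpose, and flat parts of the activation function keep the program from being overwritten. In our setting the architecture is prescribed, every gate is trained, and the step size may tend to zero. For VQE there is also no workspace, since the answer occupies every qubit.

### 2.2 Gradient Descent in the Statistical Query Framework

A *statistical query* of tolerance $\tau$ submits a circuit and receives its risk up to an additive error $\tau$. This is an evaluation oracle in the sense of Nietner [14]. When each input $\rho$ is paired with $H=\operatorname{Tr}(M\rho)Z_1$, it is the correlational query of [1] for the observable $\Phi^\dagger(Z_1)$, with absolute tolerance.

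**Theorem 1 (Noisy gradient descent is equivalent to statistical queries).** Let $\tau,\epsilon,\beta$ be inverse polynomials. Let $\mathcal A$ be a randomized classical polynomial-time algorithm that makes adaptive statistical queries of tolerance $\tau$ and outputs a circuit, with all its circuits on $N$ qubits. There is an initializer on $N+O(\log n)$ qubits with the following property, for all large $n$, every linear risk, and all $E$ and $\delta$.

Suppose that, with probability at least $1-\delta$ over its coins, $\mathcal A$ attains risk at most $E$ for all valid answers. Then the initializer reaches $E+\epsilon$ with probability at least $1-\delta-\beta$.

Conversely, every initializer is matched, up to error $\epsilon$, by such an algorithm with some inverse polynomial tolerance.

The converse is the reduction observed in [1]. The forward direction shows that this reduction loses nothing.

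The initializer need not single out one algorithm. Following Levin [15], let $\mathcal A$ run the first $n$ algorithms for $n^c$ steps each at tolerance $n^{-c}$, query their outputs, and return the best. One initializer then competes, for large $n$, with every fixed algorithm that obeys these bounds.

### 2.3 Ground States from a Hamiltonian-Independent Start

Let $P_1,\dots,P_A$ be an efficiently computable list of $\operatorname{poly}(n)$ distinct non-identity Pauli strings, such as all strings of bounded weight. We normalize as in [1]:
$$
H_\alpha=\sum_{i=1}^A\alpha_iP_i,\qquad\|\alpha\|_1=1 .
$$
Our main result concerns VQE on exactly the $n$ qubits of $H_\alpha$.

**Theorem 2 (VQE matches efficient state preparation).** Let $\tau,\epsilon,\beta$ be inverse polynomials. Let $\mathcal A$ be a randomized classical polynomial-time algorithm that maps a coefficient vector to an $n$-qubit circuit. There is an initializer on $n$ qubits with the following property, for all large $n$, every $\alpha$ with $\|\alpha\|_1=1$, and all $E$ and $\delta$.

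Suppose that whenever $\|\tilde\alpha-\alpha\|_1\le\tau$, the circuit $\mathcal A(\tilde\alpha)$ prepares a state of $H_\alpha$-energy at most $E$ with probability at least $1-\delta$. Then, on the loss $\langle\theta|H_\alpha|\theta\rangle$, the initializer reaches $E+\epsilon$ with probability at least $1-\delta-\beta$.

The algorithm $\mathcal A$ only has to write its circuit down, so that circuit may be hard to simulate classically. Trotterized adiabatic evolution is an example. A quantum algorithm that needs workspace is covered by deferring its measurements and applying the theorem to $H_\alpha\otimes I$.

**Corollary 3 (Gapped chains are trainable).** Fix constants $k$ and $g>0$, and inverse polynomials $\epsilon,\beta$. There is an initializer on $n$ qubits such that the following holds for all large $n$. Let $H$ have one term of norm at most $1$ on each set of $k$ consecutive qubits of a line or ring, a unique ground state, and gap at least $g$. With probability at least $1-\beta$, gradient descent on the normalized traceless part of $H$ ends with ground state fidelity at least $1-\epsilon$.

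This covers the benchmark Hamiltonians $U^\dagger(\sum_iZ_i)U$ of [1], for every checkerboard circuit $U$ of fixed depth.

## 3 Discussion

Traps may fill most of a landscape while one starting distribution avoids them for a whole class of Hamiltonians. In the settings of our theorems, an untrainability result for polynomial-depth checkerboard circuits must therefore either restrict the initialization or show that the problem itself is hard. This is consistent with [1], whose landscape theorem concerns shallow, locally scrambled circuits and whose experiments use independent random gates.

Some randomness in the initialization is necessary. Consider $H_v=-(v_1X_1+v_2Y_1+v_3Z_1)-\sum_{j>1}Z_j$ for unit vectors $v\in\mathbb R^3$. From a fixed starting point, a fixed number of exact gradient steps gives a state vector that depends continuously on $v$. Its projection onto the ground space is a section of the Hopf line bundle, and so vanishes for some $v$.

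Our construction is not a practical training method. The initialization encodes an algorithm, and gradient descent runs it with a large polynomial overhead. We also do not treat nonlinear risks such as the squared error. It remains open whether a simple distribution, for example a translation-invariant one, can achieve Corollary 3.

## 4 Methods

The proofs have three steps. We first show that checkerboard training can imitate training of any ansatz with unshared rotation angles. We then design a landscape whose gradient flow executes a query algorithm. Finally, we realize that landscape as a circuit.

A *$\xi$-solution* of $\dot x=f(x,t)$ from $x^0$ on $[0,T]$ is a Lipschitz path such that, for every coordinate $j$,
$$
|x_j(0)-x_j^0|+\int_0^T|\dot x_j-f_j(x,t)|\,dt\le\xi .
$$
This notion is unchanged by rescaling time. Real numbers in our constructions are computed to polynomially many digits, and we ignore the resulting exponentially small errors.

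### 4.1 Templates Inside the Checkerboard Landscape

A *template* is a circuit
$$
W(x)=W_p\,e^{-ix_pZ_1}W_{p-1}\cdots e^{-ix_1Z_1}W_0,
$$
together with a starting point $x^0$ and positive integer *rates* $r_j$. The $W_j$ are fixed circuits of two-qubit gates. We write $\mathcal R_W(x)$ for its risk. Its *flow* is $\dot x_j=-r_j\partial_j\mathcal R_W$.

**Proposition 4.** Take an efficiently constructible template of polynomial size and rates, a polynomial $T$, and inverse polynomials $\xi,\beta$. For large $n$ there is an initializer on the same qubits whose output has the following property with probability at least $1-\beta$. For every linear risk, every $\eta\le\sigma$ and every $\sigma$-noisy run, some $\xi$-solution of the flow on $[0,T]$ satisfies
$$
\mathcal R(\theta^{\lceil1/\eta\rceil})\le\min_{t\le T}\mathcal R_W(x(t))+\xi .
$$

We replace each rotation by many identity blocks, a form of initialization introduced in [16]. Inside them, the generator $Z_1$ recurs many times and its updates add up. All other generators are scrambled so that their updates nearly cancel, much as in random decoupling [17].

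### 4.2 Computing by Descent

A *query scheme* has $q$ rounds, real *levels* $h_{kj}$ for each round $k\le q$, and a Boolean circuit called the *controller*. The controller has one input $o_{kj}$, called a *reading*, for each level. It outputs bit strings $b^1,\dots,b^{q+1}$, called *programs*. The gates computing $b^k$ use only readings from rounds before $k$.

An *instance* consists of a linear risk, a reference channel $\Phi_0$, a *source* channel $\Phi_{\rm src}$, and smooth families of channels $\Phi_k(y^k)$ for $k\le q+1$. The vector $y^k$ has one real coordinate, called a *dial*, for each bit of $b^k$. Put
$$
e(\Phi)=\mathcal R(\Phi)-\mathcal R(\Phi_0),\qquad\mu=e(\Phi_{\rm src}),\qquad e_k(y)=e(\Phi_k(y)).
$$
We require the partial derivatives of each $e_k$ to be bounded by $2$.

The *transcript* of the instance is defined round by round. The reading $o_{kj}$ equals $1$ exactly when
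$$
e_k(\pi b^k/8)/|\mu|<h_{kj}.
$$
The *margin* is the smallest distance between the two sides of these comparisons. We put $E_{\rm out}=\mathcal R(\Phi_{q+1}(\pi b^{q+1}/8))$.

A *coin* of an angle $x_j$ is a random bit that equals $1$ with probability $\sin^2(x_j+c)$, for a fixed offset $c$. A *blueprint* consists of angles $x$, including the dials and two *switch* angles, their starting values and integer rates, and a procedure of the following form.

1. Toss a coin of each switch angle. If both show $1$, apply $\Phi_{q+1}(y^{q+1})$ and stop.
2. Otherwise, draw a label from a fixed distribution. The label specifies at most 11 coins of distinct non-switch angles. It also specifies a channel, either $\Phi_{\rm src}$ or some $\Phi_k(y^k)$ with $k\le q$. In the latter case none of its coins belongs to a dial.
3. Toss those coins. Depending on the outcome, apply the specified channel or $\Phi_0$.

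We write $\mathcal R_B(x)$ for the expected risk, and define its flow as for templates.

**Proposition 5.** Take a query scheme and an integer $G\ge10$ that bounds $q$, the number of levels, their absolute values, and the size of the controller. In time $\operatorname{poly}(G)$ one can construct a blueprint with polynomially many labels and polynomial rates, a time $T'\le\operatorname{poly}(G)$, and a precision $\xi_*\ge1/\operatorname{poly}(G)$ with the following property. On every instance whose $|\mu|$ and margin are at least $1/G$, every $\xi_*$-solution of the flow on $[0,T']$ satisfies
$$
\min_t\mathcal R_B(x(t))\le E_{\rm out}+1/G .
$$

The flow stores bits in pairs of angles that we call *fuses*. A fuse integrates the force acting on it and flips when the integral passes a threshold. The unknown risk difference $\mu$ drives the whole computation, so nothing is added to the loss.

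---

# Supplemental Information

## A Proof of Proposition 4

### A.1 The initialization

Absorb $x^0$ into the $W_j$, and implement the $W_j$ by checkerboard layers. Draw $K$ independent uniform Clifford unitaries $C_k'$ on qubits $2,\dots,N$, and put $C_k=\mathrm{CZ}_{13}C_k'$. Each $C_k$ commutes with $Z_1$.

Replace the $j$th rotation by a *gadget* of $K$ blocks. Block $k$ applies $C_k$, then $r_jL$ pairs of *idle* layers with all parameters zero, then $C_k^\dagger$. Put $M=KL$. Exactly $r_jM$ idle parameters of gadget $j$ multiply $Z_1$. Define $x_j(\theta)$ as $x_j^0$ plus their sum.

In this section, "poly" denotes a polynomial bound that does not depend on $K$ or $L$.

Let $P\ne I,Z_1$ be a Pauli on two adjacent qubits. Then $\mathrm{CZ}_{13}P\,\mathrm{CZ}_{13}$ acts nontrivially outside qubit 1, since otherwise $P$ would be $X_1Z_3$ or $Y_1Z_3$. Hence
$$
C_k^\dagger PC_k=\pm O_P\otimes Q_k^P .
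$$
Here $O_P$ is a fixed Pauli on qubit 1, and $Q_1^P,\dots,Q_K^P$ are independent uniform non-identity Paulis on the other qubits.

**Lemma 6.** Suppose $K\le4^{N-1}-1$. With probability at least $1-120N/\sqrt K$, for all such $P$ and all $a\in\mathbb R^K$,
$$
\Big\|\sum_ka_kQ_k^P\Big\|\le K^{7/16}\|a\|_2 .
$$

*Proof.* Fix $P$. Let $\Gamma_{kl}$ be $1$ if $Q_k$ and $Q_l$ commute, and $-1$ otherwise.

We use the argument behind the Lovász theta bound for sums of Paulis [18]. For a unit vector $\phi$, the matrix $Y_{kl}=a_ka_l\operatorname{Re}\langle\phi|Q_kQ_l|\phi\rangle$ is positive semidefinite, has trace $\|a\|_2^2$, and vanishes on anticommuting pairs. Therefore
$$
\Big\|\sum_ka_kQ_k\phi\Big\|^2=\sum_{k,l}Y_{kl}=\operatorname{Tr}(\Gamma Y)\le\|\Gamma\|\,\|a\|_2^2 .
$$

Put $\kappa=1/(4^{N-1}-1)$. The event $Q_1=Q_3$ has probability $\kappa$. Given $Q_1\neq Q_3$, the mean of $\Gamma_{12}\Gamma_{23}$ over $Q_2$ is $-\kappa$. Hence $\mathbb E[\Gamma_{12}\Gamma_{23}\Gamma_{34}\Gamma_{41}]\le2\kappa$.

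At most $6K^3$ index quadruples contain a repetition, so $\mathbb E\operatorname{Tr}\Gamma^4\le8K^3$. Markov's inequality gives $\Pr[\|\Gamma\|>K^{7/8}]\le8/\sqrt K$. There are at most $15N$ choices of $P$. ∎

From now on we assume the conclusion of Lemma 6.

### A.2 The landscape near the initial point

**Lemma 7.** Let $\|\theta-\theta^{\rm init}\|_2\le\varrho/\sqrt M$ with $\varrho\le\operatorname{poly}$. Let $\theta_i$ be an idle parameter of gadget $j$ that multiplies $Z_1$. Then
$$
|\mathcal R(\theta)-\mathcal R_W(x(\theta))|\le\delta_0,\qquad
|\partial_i\mathcal R(\theta)-\partial_j\mathcal R_W(x(\theta))|\le\delta_0,
$$
where $\delta_0=\operatorname{poly}\cdot(K^{-1/16}+L^{-1/2})$.

*Proof.* There are at most $K\cdot\operatorname{poly}$ non-idle parameters, so their displacement has $\ell_1$ norm at most $\operatorname{poly}/\sqrt L$. Resetting them to their initial values changes $\mathcal R$ and $\partial_i\mathcal R$ by at most four times this amount. We may therefore assume that they are unchanged.

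Run the idle gates one at a time, each as a Hamiltonian evolution of duration one, and apply the other gates instantaneously. Let $U(s)$ be the evolution up to time $s$. Let $U_0(s)$ be the same evolution with only the $Z_1$ terms kept in the idle gates. Up to a phase, $U_0$ ends at $W(x(\theta))$. In the idle part of block $k$ of gadget $j$,
$$
U_0(s)=C_k\,e^{-i\varphi(s)Z_1}\,W_{<j},\tag{1}
$$
where $\varphi(s)$ is real and $W_{<j}$ is the part of the template before rotation $j$.

The unitary $\tilde U=U_0^\dagger U$ satisfies $\tilde U'=-iB\tilde U$. Here $B(s)=\sum_{P\ne Z_1}\theta_PU_0^\dagger PU_0$, with the sum over the terms of the current gate. Put $J(s)=\int_0^sB$. Integration by parts gives $\tilde U(s)-I=-iJ(s)\tilde U(s)+\int_0^sJB\tilde U$, so
$$
\sup_s\|\tilde U(s)-I\|\le\sup_s\|J(s)\|\Big(1+\int\|B\|\Big).\tag{2}
$$
There are at most $M\cdot\operatorname{poly}$ idle parameters. By Cauchy–Schwarz, $\int\|B\|\le\operatorname{poly}$.

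By (1), the contribution of one gadget $j$ and one Pauli $P$ to $J(s)$ has the form
$$
W_{<j}^\dagger\Big(\sum_{O\in\{I,X,Y,Z\}}O\otimes\sum_ka_{O,k}Q_k^P\Big)W_{<j}.
$$
Each $a_{O,k}$ is real. Its absolute value is at most the $\ell_1$ norm of the parameters that multiply $P$ in block $k$, and there are at most $2r_jL$ of these. Thus
$$
\sum_ka_{O,k}^2\le2r_jL\varrho^2/M=2r_j\varrho^2/K .
$$
Lemma 6 now gives $\|J(s)\|\le\operatorname{poly}\cdot K^{-1/16}$. By (2), the same kind of bound holds for $\|U(s)-U_0(s)\|$ at every $s$. This proves the first inequality.

For the second, the derivative of the full circuit in $\theta_i$ is $-iU_{\rm end}\int U(s)^\dagger Z_1U(s)\,ds$, integrated over the unit interval of the gate. Replacing $U$ by $U_0$ and using (1) turns this into $-iWW_{<j}^\dagger Z_1W_{<j}=\partial_jW$. ∎

### A.3 Following the flow

Take $\eta\le\sigma\le1/(4d)$. The Hessian of $\mathcal R$ has norm at most $4d$. Taylor's theorem and Young's inequality give
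$$
\mathcal R(\theta^{t+1})\le\mathcal R(\theta^t)-\frac{\|\theta^{t+1}-\theta^t\|_2^2}{4\eta}+\eta d\sigma^2 .\tag{3}
$$
Since $|\mathcal R|\le1$, summing (3) and applying Cauchy–Schwarz gives $\|\theta^t-\theta^0\|_2^2\le12\eta t$ whenever $\eta t\le2$.

Assume $M\ge T$, and put $\bar t=\lceil T/(\eta M)\rceil\le\lceil1/\eta\rceil$. Since $M\le d$, every iterate up to $\bar t$ satisfies the hypothesis of Lemma 7 with $\varrho=\sqrt{12(T+1)}+1$. Hence
$$
x_j(\theta^{t+1})-x_j(\theta^t)=-\eta Mr_j\big[\partial_j\mathcal R_W(x(\theta^t))+O(\delta_0+\sigma)\big].
$$
Place $x(\theta^t)$ at time $\eta Mt$ and interpolate linearly. The resulting path solves the flow on $[0,T]$ with error at most $\operatorname{poly}\cdot(\delta_0+\sigma M)$. Along it, $\mathcal R_W$ is within the same error of the risk of the nearest iterate.

By (3), the final risk exceeds any earlier risk by at most $2d\sigma^2$. Choose $K$ and $L$ polynomially large, and then $\sigma$ polynomially small. ∎

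## B Proof of Proposition 5

### B.1 Fuses

A *fuse* is a pair of angles $a=(a_1,a_2)$. We write $p=\sin a_1\sin a_2$ and $s=p^2$, so that $s$ is the probability that two coins both show $1$. For $0<\lambda\le1/4$, define
$$
\Lambda(p)=\frac\lambda8\Big(\log\frac p{1-p}-\frac1p\Big),\qquad\Lambda'(p)=\frac{\lambda}{8p^2(1-p)} .
$$
This is an increasing bijection from $(0,1)$ to $\mathbb R$, with $\Lambda(\lambda)\ge-1/4$ and $\Lambda(1-\lambda)\le1/8$. A fuse of *width* $\lambda$ and *threshold* $\Theta\ge1$ starts at the point $a_1=a_2\in(0,\pi/4)$ where $\Lambda(p)=-\Theta$.

**Lemma 8.** Let $B\ge2$ bound $\Theta$, $T$ and $|F(t)|$. Let $a$ be a $\xi$-solution of $\dot a=(2/\lambda)F(t)\nabla s$ on $[0,T]$, where $\xi\le(\lambda/B)^C$ for a large absolute constant $C$. Put $I(t)=\int_0^tF$. Let $t_0$ be the first time that $I=\Theta-1/2$, or $T$ if there is none.

(a) On $[0,t_0]$ we have $0<p\le\lambda$.

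(b) If $F\ge0$ on $[t_0,t]$, then $p>0$ there. If also $I(t)\ge\Theta+1$, then $p(t)\ge1-2\lambda$.

*Proof.* Since $|\nabla p|^2=2p(1-p)+(\sin a_1-\sin a_2)^2$,
$$
\dot p=\frac8\lambda Fp^2(1-p)+\frac4\lambda Fp(\sin a_1-\sin a_2)^2+\mathrm{err},\qquad\int|\mathrm{err}|\le2\xi .\tag{4}
$$
On the interval $\mathcal J=\{p\le1-\lambda:\Lambda(p)\ge-3B^2\}$ we have $p\ge\lambda/(24B^2)$. Hence $\Lambda'\le\operatorname{poly}(B/\lambda)$ on $\mathcal J$.

(a) Consider times up to $t_0$, and stop if $\Lambda(p)$ leaves $(-3B^2,-1/4)$ or an angle reaches $\pi/4$.

The exact equation conserves $\log\cos a_1-\log\cos a_2$, because $\tan a_1\,\partial_1s=\tan a_2\,\partial_2s$. Along our path this quantity therefore has absolute value at most $2\xi$. It follows that
$$
(\sin a_1-\sin a_2)^2\le|\sin^2a_1-\sin^2a_2|\le4\xi .
$$
As $p\le\lambda$, neither angle can reach $\pi/4$.

Multiplying (4) by $\Lambda'$ and integrating gives $|\Lambda(p)+\Theta-I|\le1/8$. Since $-B^2\le I\le\Theta-1/2$, the other stopping condition cannot occur either.

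(b) We may assume $I(t_0)=\Theta-1/2$, so that $\Lambda(p(t_0))\ge-5/8$. While $p>0$, the first two terms of (4) are nonnegative, so $p$ never falls more than $2\xi$ below an earlier value. Thus $p$ stays positive, and it stays in $\mathcal J$ until it reaches $1-\lambda$.

Until then, (4) gives $\Lambda(p)\ge-3/4+I-I(t_0)$. When $I\ge\Theta+1$, this lower bound exceeds $\Lambda(1-\lambda)$. So $p$ has reached $1-\lambda$ by time $t$, and $p(t)\ge1-\lambda-2\xi$. ∎

### B.2 The blueprint

Choose parameters
$$
1/G\gg\gamma\gg\lambda\gg\xi\gg\lambda_*\gg\xi_*,
$$
where each is a sufficiently large constant integer power of the one before. Put
$$
T_0=9G/\gamma+4G+6,\qquad T_1=(q+1)T_0,\qquad T=30G^2T_1,\qquad T'=GT .
$$
We may assume that each gate of the controller has at most two inputs, that these are distinct, and that each program bit is a separate gate.

**Wires.** A *wire* $w$ is a pair of fuses of width $\lambda$, with values $s_w$ and $s_w'$. Write $s_w^+=s_w+s_w'$ and $s_w^\times=s_ws_w'$. Each reading or gate $v$ of the controller has two wires, $[v=0]$ and $[v=1]$, of threshold $1$. Each round $k\le q$ has a *clock* wire $c_k$ of threshold $kT_0$.

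**Rules.** Each row of each gate's truth table gives a *rule*. Its premises are the wires of the input values, and its head is the wire of the output value. Each clock is the head of a rule with no premises.

**Other angles.** The dials start at $0$, as does one further angle $x_0$. The switch is a fuse of width $\lambda_*$, threshold $\Theta_*=2GT_1+1$, and value $s_*=p_*^2$.

For a dial $y$ belonging to a program bit $b$, put $S_y=s^\times_{[b=1]}$. Put $D_{kj}=s^+_{[o_{kj}=1]}-s^+_{[o_{kj}=0]}$, and define
$$
V=1+\sum_{\rm rules}s^+_{\rm head}\prod_{{\rm premises}\ u}s_u^\times
+\sum_{{\rm dials}\ y}\Big[(1-S_y)\cos^2y+S_y\big(1+\cos^2(y-\tfrac\pi8)\big)\Big]
+\gamma\sum_{k,j}h_{kj}s_{c_k}^\times D_{kj},
$$
$$
Q=\gamma\sum_{k,j}\big(2+s_{c_k}^\times D_{kj}\big)\,e_k(y^k).
$$
Note that $V\ge1/2$. We claim that some blueprint has risk
$$
\mathcal R_B=\mathcal R(\Phi_0)+s_*\,e_{q+1}(y^{q+1})+(1-s_*)\,e_{\rm work},\qquad
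e_{\rm work}=\omega\big[\mu\,(c-V\sin2x_0)+Q\big],\tag{5}
$$
where the constant $c$ and the integer $1/\omega\le\operatorname{poly}(G)$ do not depend on the instance.

To see this, use $\sin2x_0=2\sin^2(x_0+\pi/4)-1$. Then $-V\sin2x_0$ is a linear combination of $\operatorname{poly}(G)$ monomials $m$, each a product of at most 11 coin probabilities of distinct angles. Rewrite each negative term $-\kappa m$ as $\kappa(1-m)-\kappa$, and let $c$ cancel the constants $-\kappa$. Likewise, $2+s_{c_k}^\times D_{kj}$ is a sum of two monomials and two complements $1-m$, none of which involves a dial.

The bracket in (5) is now a positive combination of terms $m\,e(\Phi)$ and $(1-m)\,e(\Phi)$. Give each term a label whose probability is $\omega$ times its coefficient. The remaining probability goes to a label that always applies $\Phi_0$. This proves the claim.

Finally, put $r=2/\lambda$. The wire angles and the dials have rate $r/\omega$. The angle $x_0$ has rate $\xi^{-2}/\omega$. The switch angles have rate $2/\lambda_*$.

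### B.3 Reducing the equations

Fix an instance as in the proposition and a $\xi_*$-solution. Multiply time by $|\mu|$. Since $|\mu|\ge1/G$, the rescaled solution is defined on $[0,T]$.

Let $t_1\le T$ be the largest time with $\int_0^{t_1}s_*\le\sqrt{\lambda_*}$. On $[0,t_1]$, setting $s_*=0$ in the equations of the non-switch angles costs an integrated error of at most $\xi/4$.

Let $g=\operatorname{sgn}(\mu)\sin2x_0$. Then
$$
\dot g=4\xi^{-2}(1-g^2)V+\mathrm{err},\qquad |g(0)|+\int|\mathrm{err}|\le\xi .
$$
Hence $g\ge-1/2$, which gives $\dot g\ge\xi^{-2}(1-g)-|\mathrm{err}|$. Therefore $\int_0^{t_1}(1-g)\le3\xi^2$.

Setting $g=1$ in the remaining equations thus costs a further integrated error of at most $\xi/2$. On $[0,t_1]$, the wires and dials consequently form a $\xi$-solution of
$$
\dot x=r\nabla\Psi,\qquad\Psi=V-Q/|\mu| .\tag{6}
$$

Each fuse $s_w$ of a wire $w$ now falls under Lemma 8, with force
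$$
F=\frac{\partial\Psi}{\partial s_w^+}+s_w'\frac{\partial\Psi}{\partial s_w^\times},
$$
and symmetrically for $s_w'$. We call the first term the *drive* and the second the *feedback*. The drive equals:

- $1$ for a clock;
- the sum, over rules with head $w$, of the product of $s_u^\times$ over the premises, for a gate wire;
- $\gamma s_{c_k}^\times\big(h_{kj}-e_k(y^k)/|\mu|\big)$ for $[o_{kj}=1]$, and its negative for $[o_{kj}=0]$.

The feedback has absolute value at most $s_w'\operatorname{poly}(G)$. On a clock its absolute value is at most $1/2$. On every other wire it is nonnegative.

### B.4 The flow computes the transcript

Call a wire $[v=b]$ *true* if $v=b$ in the transcript, and *false* otherwise. Call a wire *hot* when both of its fuses have $p\ge1-2\lambda$.

**Lemma 9.** For every $k\le q+1$ and every $t\in[kT_0-1,t_1]$,
$$
|e_k(y^k(t))-e_k(\pi b^k/8)|\le1/(2G^2).\tag{7}
$$

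*Proof.* Declare the false wires *dormant* at all times. Declare $c_k$ and all reading wires of round $k$ dormant up to time $kT_0-1$.

Let $t_2\le t_1$ be maximal such that every fuse has $|p|\le2\lambda$ whenever it is dormant during $[0,t_2]$. We work on $[0,t_2]$, where we prove (7) and improve this bound to $\lambda$. Continuity then forces $t_2=t_1$.

The following forces have size at most $\lambda\operatorname{poly}(G)$:

- the feedback on a dormant fuse, because its partner is dormant;
- the drive on a false gate wire, because every rule leading to it has a false premise;
- the drive on a reading wire while its clock is dormant.

For each fuse, the integrals of their absolute values total at most $1/4$. Lemma 8(a) therefore gives $0<p\le\lambda$ for all dormant fuses, except possibly on false reading wires of round $k$ after time $kT_0-1$.

We treat these, and prove (7), by induction on $k$. The hypothesis is that all true reading wires of earlier rounds are hot from time $kT_0-4G-2$ onward. It is vacuous for $k=1$.

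*Gates.* A true gate wire always has $F\ge0$. It has $F\ge1/2$ once the true wires of its inputs are hot. By Lemma 8(b), it is hot four time units later and remains so. Thus the true wires of $b^k$ are hot from time $kT_0-2$ onward.

*Dials.* By (6), a dial obeys
$$
\dot y=r\big[-(1-S_y)\sin2y-S_y\sin2(y-\pi/8)+f\big]+\mathrm{err},\qquad|f|\le8\gamma G^2 .
$$
Near both ends of $[-1/10,\pi/8+1/10]$ the bracket points inward. So $y$ stays within $\xi$ of that interval.

Let $y$ be a dial of round $k$, let $b$ be its bit in the transcript, and put $\bar y=y-\pi b/8$. Then $|\bar y|\le1/2$. From time $kT_0-2$ onward we have $|S_y-b|\le8\lambda$, and hence
$$
\frac d{dt}|\bar y|\le-r|\bar y|+r(16\lambda+8\gamma G^2)+|\mathrm{err}| .
$$
Thus $|\bar y|\le9\gamma G^2$ from time $kT_0-1$ onward. The error in $e_k$ is then at most $18\gamma G^3$, which proves (7).

*Readings, for $k\le q$.* At time $kT_0-1$, the integrated force on each fuse of $c_k$ is at least $kT_0-5/4$. The force is always at least $1/2$. So $c_k$ is hot from time $kT_0+4$ onward.

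By (7) and the assumptions on $|\mu|$ and the margin, after time $kT_0-1$ the quantity $h_{kj}-e_k/|\mu|$ has the same sign as in the transcript and size at least $1/(2G)$.

A false reading wire therefore has nonpositive drive from that time on. Its integrated force never exceeds $1/4$, so $0<p\le\lambda$.

A true reading wire has nonnegative force from time $kT_0-1$, and force at least $\gamma/(4G)$ from time $kT_0+4$. By Lemma 8(b), it is hot from time
$$
kT_0+4+9G/\gamma=(k+1)T_0-4G-2
$$
onward. This completes the induction. ∎

### B.5 Switching to the output

Suppose, for a contradiction, that $\mathcal R_B>E_{\rm out}+1/G$ throughout $[0,T]$.

The switch falls under Lemma 8 with force $F_*=(e_{\rm work}-e_{q+1})/|\mu|$. The numerator is a difference of two risks, so $|F_*|\le2G$. By the choice of $\Theta_*$, we have $0<p_*\le\lambda_*$ up to time $T_1$. In particular $t_1>T_1$.

On $[T_1,t_1]$, equations (5) and (7) give
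$$
(1-s_*)(e_{\rm work}-e_{q+1})=\mathcal R_B-\mathcal R(\Phi_{q+1}(y^{q+1}))>1/(2G).
$$
Hence $F_*\ge1/(4G)$ and $1-p_*\ge1/(8G)$ on this interval. Lemma 8 gives $p_*>0$ there, so (4) yields
$$
\dot p_*\ge\frac{s_*}{4G^2\lambda_*}-|\mathrm{err}| .
$$
It follows that
$$
\int_0^{t_1}s_*\le T_1\lambda_*^2+8G^2\lambda_*<\sqrt{\lambda_*},
$$
and therefore $t_1=T$. But then
$$
\int_0^TF_*\ge-2GT_1+\frac{T-T_1}{4G}\ge\Theta_*+1 .
$$
Lemma 8(b) gives $p_*(T)\ge1-2\lambda_*$. This contradicts $1-p_*\ge1/(8G)$. ∎

## C Proofs of the Main Results

It suffices to obtain excess risk $O(\epsilon)$ and excess failure probability $O(\beta)$.

### C.1 Choosing the source and the levels

Given channels $\Phi^1,\dots,\Phi^m$, draw independent uniform $u_i\in[0,1]$. Let $\Phi_{\rm src}$ apply $\Phi^i$ with probability $u_i/m$, and $\Phi_0$ otherwise. Then $\mu=m^{-1}\sum_iu_ie(\Phi^i)$.

If some $|e(\Phi^i)|$ is at least $\kappa$, conditioning on the other coefficients gives $\Pr[|\mu|<\nu]\le2\nu m/\kappa$. We take $\nu=\beta\kappa/m$.

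Given a resolution $\Delta$, draw independent uniform $v_k\in[0,1]$, and put
$$
h_{kj}=(j+v_k)\Delta,\qquad|j|\le2/(\nu\Delta)+2 .
$$
This is the randomized rounding used for reproducible statistical queries [19]. If $|\mu|\ge\nu$, the readings of round $k$ determine $e_k/|\mu|$ to within $\Delta$.

The program $b^k$ does not depend on $v_k$. So the margin is below $1/G$ with probability at most $2q/(G\Delta)$. For a large enough polynomial $G$, the hypotheses of Proposition 5 thus hold with probability $1-O(\beta)$.

### C.2 Proof of Theorem 1

We may assume that $\tau\le\epsilon$, and that $\mathcal A$ halts in polynomial time with some output on every sequence of answers. Draw and fix its coins. Suppose that it attains risk at most $E$ for all valid answers.

**Programs.** Let each $\Phi_k(y)$ be implemented by $\prod_ie^{-iy_iO_i}$, where $O_i$ cycles through the operators $X_j$, $Z_j$ and $Z_jZ_{j+1}$ on the $N$ qubits of $\mathcal A$. With polynomially many factors, every Clifford+$T$ circuit of the relevant size arises, up to a phase, as $y=\pi b/8$ for an efficiently computable $b$. Let $\Phi_0=\Phi_k(0)$ be the identity channel.

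**Source.** For each $c$ in a grid of spacing $\tau/2$ in $[-1,1]$, run $\mathcal A$ with every query answered by $c$. This requires no access to the risk. Let $\Phi^1,\dots,\Phi^m$ be all the queries and outputs of these runs. Form the source as in Section C.1, with $\kappa=\tau/2$.

Suppose first that $|e(\Phi^i)|<\tau/2$ for all $i$. Then the run with $c$ nearest to $\mathcal R(\Phi_0)$ received valid answers, so $\mathcal R(\Phi_0)\le E+\tau/2$. The blueprint already has risk at most $E+\tau$ at its starting point. In every other case, Section C.1 applies.

**Controller.** Take $\Delta=\tau/5$. For each pair $(c,\hat\mu)$ in a grid of spacing $\nu\Delta$ in $[-1,1]\times[0,2]$, the controller simulates $\mathcal A$. It answers each query by $c$ plus $\hat\mu$ times its estimate of $e_k/|\mu|$.

For the pair nearest to $(\mathcal R(\Phi_0),|\mu|)$, every answer has error at most $5\Delta=\tau$. That simulation outputs a circuit of risk at most $E$.

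The controller then queries all the outputs and selects one with the smallest estimate. This gives $E_{\rm out}\le E+4\Delta$.

**Template.** Add a control register of $O(\log n)$ qubits. It holds qubit 1, thirteen coin qubits, the label, and the index of the source component. Toss the switch coins first. Then prepare the label and the index, with amplitudes equal to the square roots of their probabilities. Process the remaining angles one at a time, with the dials last and in program order.

Surround each rotation $e^{-ix_jZ_1}$ by fixed circuits, controlled on the label and on coins already tossed. These circuits make the rotation do one of three things in each branch:

- act as $e^{-i(x_j+c)Y}$ on an unused coin qubit;
- act as the required gate of a program;
- act on qubit 1 in the state $|0\rangle$, which contributes only a phase.

No branch needs an angle twice. The coins that decide whether a program runs are tossed before any dial is read. At the end, apply the selected source circuit in the branches that call for it.

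The branches are orthogonal in the discarded control register. So this template has risk exactly $\mathcal R_B$. Propositions 4 and 5 now give the forward direction.

**Converse.** Run gradient descent with $\eta=\sigma$. Estimate each partial derivative by a finite difference of step $\sigma/4$. Queries of tolerance $\sigma^2/32$, made on Clifford+$T$ approximations that change the risk by at most $\sigma^2/32$, produce a $\sigma$-noisy run. Output an approximation of the final circuit. ∎

### C.3 Proof of Theorem 2

**The scheme.** Assume $\tau\le1$. Let $\Phi_0$ prepare $\rho_0=I/2^n$. For $1\le k\le q=A$, let $\Phi_k$ prepare $\rho_k=(I+P_k)/2^n$, with no dials. Then $e_k=\alpha_k$, and some $|\alpha_k|$ is at least $1/A$.

Apply Section C.1 to these channels, with $\kappa=1/A$ and $\Delta=\tau/(2A)$. The controller estimates the vector $\alpha/|\mu|$, whose $\ell_1$ norm is at least $1$. Normalizing the estimate gives $\tilde\alpha$ with $\|\tilde\alpha-\alpha\|_1\le2A\Delta=\tau$.

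The controller runs $\mathcal A(\tilde\alpha)$, with coins drawn independently at initialization. It outputs a program for the programmable circuit of Section C.2, now on $n$ qubits. It remains to realize the blueprint without ancillas.

**The control branch.** Use the control circuit of Section C.2 on the first $a=O(\log n)$ qubits, omitting its actions on data. Set the other qubits to a uniformly random string $\chi$.

After the switch coins are tossed, the outcome $11$ corresponds to a single basis state. Exchange that state with $|0^n\rangle$, where the output branch will start. At the end of the control circuit, each remaining basis state $|z,\chi\rangle$ calls for some state $\rho_{k(z)}$, with $0\le k(z)\le A$. Put $k(z)=0$ for unused $z$.

**Sparse substitutes.** Each $\rho_k$ is a uniform mixture of unit vectors supported on at most two basis strings. For $k=0$, use the basis states. For $k\ge1$, use the $+1$ eigenvectors of $P_k$ within its invariant blocks of one or two strings. A given string lies in the support of a random such vector with probability at most $2^{1-n}$.

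For each $z$, draw $D$ independent vectors from the mixture for $\rho_{k(z)}$. Let $\phi_z$ be their sum divided by $\sqrt D$.

Except with probability $\operatorname{poly}(n)2^{-n}$, no two drawn vectors have supports that meet or are connected by some $P_j$. In that event the $\phi_z$ are orthonormal, and $\langle\phi_z|H_\alpha|\phi_{z'}\rangle=0$ for $z\neq z'$. Moreover, $\langle\phi_z|P_j|\phi_z\rangle$ equals an average of $D$ independent bounded variables of mean $\operatorname{Tr}(P_j\rho_{k(z)})$.

Fix an inverse polynomial $\zeta$. By Hoeffding's inequality and $\|\alpha\|_1=1$, a polynomial $D$ ensures, with probability $1-O(\beta)$, that
$$
\big|\langle\phi_z|H_\alpha|\phi_z\rangle-\operatorname{Tr}(H_\alpha\rho_{k(z)})\big|\le\zeta\qquad\text{for all }z.\tag{8}
$$

Let $\Omega$ consist of all strings $(z,\chi)$, together with the supports of all $\phi_z$ and all $P_j\phi_z$. It has polynomial size. Each fixed string belongs to it with probability at most $\operatorname{poly}(n)2^{-n}$. In particular, we may assume $0^n\notin\Omega$.

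Implement each fixed gate of the control circuit only on the span of the states $|z,\chi\rangle$, acting as the identity on the orthogonal complement. At the very end, apply a unitary supported on $\operatorname{span}\Omega$ that sends each $|z,\chi\rangle$ to $\phi_z$.

**The output branch.** Write the programmable circuit using fixed two-qubit gates and rotations $e^{-iyZ_1}$. A two-qubit gate $U$ is block diagonal, with blocks of four strings. Let $\tilde U$ act as $U$ on the blocks that miss $\Omega$, and as the identity on the others. Then $\tilde U$ is the identity on $\operatorname{span}\Omega$ and preserves its complement.

The rotations are diagonal, so they preserve both subspaces. The two branches can therefore share each rotation, with the fixed gates of both applied between rotations. Until the dials are reached, the output branch waits in $|0^n\rangle$ and acquires only a phase.

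Every operation above is a product of two-qubit gates and unitaries supported on polynomially many basis states. Each such unitary is a product of polynomially many two-level unitaries, and these have exact polynomial-size circuits without ancillas [20]. We have thus constructed a template on $n$ qubits.

**Its energy.** Take $\Phi_{q+1}$ to be the modified programmable circuit. Each dial appears in it once, so the required derivative bound holds.

Since $H_\alpha\phi_z\in\operatorname{span}\Omega$, the energy has no cross terms between the two branches. By (8), $\mathcal R_W-\mathcal R_B$ is the expectation of a diagonal observable of norm at most $\zeta$, taken just before the final unitary. It is therefore bounded by $\zeta$, and its partial derivatives are bounded by $2\zeta$. For small enough $\zeta$, every $(\xi_*/2)$-solution of the template flow on $[0,T']$ is a $\xi_*$-solution of the blueprint flow.

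Finally, the transcript does not depend on $\chi$ or on the vectors drawn. For its output program, let $\psi_U$ be the unmodified state just before gate $U$. Let $\Pi_U$ project onto the blocks of $U$ that meet $\Omega$. By telescoping, the modified and unmodified output states differ in norm by at most $2\sum_U\|\Pi_U\psi_U\|$. Also
$$
\mathbb E\|\Pi_U\psi_U\|^2\le\operatorname{poly}(n)2^{-n}.
$$
Hence $E_{\rm out}\le E+\epsilon$ with probability at least $1-\delta-O(\beta)$. Propositions 4 and 5 complete the proof. ∎

### C.4 Proof of Corollary 3

We use the theorem of Landau, Vazirani and Vidick [21]. Consider a nearest-neighbor chain with constant local dimension, bounded terms, a unique ground state and a constant gap. Their randomized polynomial-time algorithm returns, with high probability, a matrix product state whose ground state fidelity is $1-1/\operatorname{poly}(n)$, for any desired polynomial.

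Let the Pauli list contain all non-identity strings supported on $k$ consecutive qubits of the ring. The corresponding coefficients of $H$ have absolute value at most $k$. So $H_\alpha/\|\alpha\|_\infty$ has bounded terms and gap at least $g/k$.

For a small enough inverse polynomial $\tau$, the Hamiltonian $H_{\tilde\alpha}/\|\tilde\alpha\|_\infty$ has bounded terms, gap at least $g/(2k)$, and a ground state as close to that of $H$ as we require. Folding the ring and grouping sites makes it a nearest-neighbor chain, so the theorem applies.

A matrix product state of polynomial bond dimension is prepared, without ancillas, by a staircase of unitaries on $O(\log n)$ qubits each [22]. This gives an algorithm $\mathcal A$ as in Theorem 2. Since $H_\alpha$ has gap $\Omega(1/n)$, a small enough inverse polynomial energy error gives the stated fidelity. ∎
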